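# Sharp Restricted Isometry Thresholds for Subadditive Admissible Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse signal restoration often replaces the $\ell_1$-norm by a non-convex regularizer. Pinilla & Thiyagalingam (2024) introduced a family of invex regularizers, called admissible. They stated that every member satisfying the triangle inequality recovers $k$-sparse signals when the sensing matrix has unit-norm columns and $\delta_{2k}<4/\sqrt{41}\approx0.6247$. Their proof covers only a subfamily that is never worse than the $\ell_1$-norm. We determine how far the statement can be improved. The best constant valid for the whole family converges, as $k\to\infty$, to an explicit algebraic number $0.685094\ldots$, and at order $2k+1$ this number suffices for every $k$. Without column normalization, the best constant valid for all $k$ is $3/5$. With normalization, but without the growth condition in the definition of admissibility, the limit is $2\sqrt{61}-15\approx0.6205$. The statement therefore becomes false if either hypothesis is removed. For arbitrary columns, we also give the threshold in closed form for every growth exponent and every order $tk$ with integer $t\ge2$. The extremal regularizers are staircases. All results concern global minimizers, not algorithms for finding them.

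## 1 Introduction

Compressive restoration estimates a $k$-sparse signal $x\in\mathbb R^n$ from measurements $y=Ax+\eta$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $\eta$ is noise. A common estimate is a solution of

$$\underset{z\in\mathbb R^n}{\text{minimize}}\;\; g(z)=\sum_{i=1}^n s(|z_i|)\quad\text{subject to } f(Az-y)\le\epsilon, \tag{1}$$

where $g$ is the regularizer and $f$ is the fidelity loss. Guarantees for (1) are usually expressed through the restricted isometry constants $\delta_K$ of $A$.

For the $\ell_1$-norm these guarantees are well understood. The condition $\delta_{tk}<\sqrt{(t-1)/t}$ suffices for $t\ge4/3$ (Cai & Zhang, 2014), and counterexamples approach this bound as $k\to\infty$ (Davies & Gribonval, 2009; Cai & Zhang, 2014). The same threshold was recently established for the LASSO (Zhang, 2026). Exact recovery transfers from the $\ell_1$-norm to non-decreasing penalties with $s(w)/w$ non-increasing (Gribonval & Nielsen, 2007), and to many non-separable concave penalties (Tran & Webster, 2017). For $\ell_p$-quasinorms, the sharp bound on $\delta_{2k}$ is due to Zhang & Li (2019).

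Less is known about regularizers that can be worse than the $\ell_1$-norm. Liu et al. (2015) study robustness for subadditive penalties through the null space of $A$. Traonmilin & Gribonval (2018) give a sufficient isometry condition for general regularizers. Neither work identifies the optimal constant for subadditive penalties.

Theorem 7 of Pinilla & Thiyagalingam (2024) concerns such a family. It assumes that $s$ is increasing and subadditive, that $s(w)/w^2$ is non-increasing, and that $A$ has unit-norm columns. It asserts recovery when $\delta_{2k}<4/\sqrt{41}$, the $\ell_1$ constant of Foucart & Rauhut (2013, Theorem 6.12). The proof, in their Appendix G, adds the assumption that $s(w)/w$ is non-increasing, and it does not use the normalization. This leaves open whether the theorem holds for the stated family, and what the right constant is. Table 1 summarizes our answer.

**Table 1:** Bounds on $\delta_{2k}$ that guarantee recovery for every non-decreasing subadditive penalty with a given growth condition.

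| Ref | Non-increasing ratio | Columns | Bound | Optimal |
|---|---|---|---|---|
| Gribonval & Nielsen (2007); Cai & Zhang (2014) | $s(w)/w$ | arbitrary | $1/\sqrt2$ | Yes |
| Pinilla & Thiyagalingam (2024), as stated | $s(w)/w^2$ | unit norm | $0.6247$ | Not for $k\ge6$ |
| Theorem 3 | $s(w)/w^2$ | unit norm | $0.685094\ldots$ as $k\to\infty$ | **Yes** |
| Theorem 3 | none | unit norm | $2\sqrt{61}-15$ as $k\to\infty$ | **Yes** |
| Theorem 4 | $s(w)/w^2$ | arbitrary | $3/5$ | **Yes** |
| Theorem 4 | none | arbitrary | $1/2$ | **Yes** |

Our contributions are the following.

- We construct staircase penalties that are extremal among non-decreasing subadditive penalties of a given growth. They can be smoothed into invex regularizers.
- For unit-norm columns, we find the optimal limiting constant for subadditive admissible regularizers. In particular, we prove the exact recovery assertion of Pinilla & Thiyagalingam for all $k\ge6$.
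- For arbitrary columns, we find the optimal constant for every growth exponent $\alpha\in[1,\infty]$ and every order $tk$ with integer $t\ge2$. For $\alpha<\infty$, uniqueness can be lost exactly at this constant, for every single $k$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_k$ for the all-ones vector, $e_i$ for the standard basis vectors, and $w_+=\max(w,0)$. The restriction of $v$ to an index set $S$ is $v_S$. We assume $1\le k\le n$.

**Definition 1.** The restricted isometry constant $\delta_K(A)$ is the least $\delta$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $K$-sparse $z$.

**Definition 2.** Fix $k$, and let $g(z)=\sum_i s(|z_i|)$. The pair $(A,s)$ *recovers with constant $C$* if

$$\|\hat x-x\|\le C\|A(\hat x-x)\|\quad\text{whenever $x$ is $k$-sparse and } g(\hat x)\le g(x).$$

It *fails* if $A\hat x=Ax$ and $g(\hat x)<g(x)$ for some $k$-sparse $x$ and some $\hat x$. It *ties* if this happens with $g(\hat x)=g(x)$ and $\hat x\ne x$.

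Recovery with any finite constant makes every $k$-sparse $x$ the unique minimizer of $g$ subject to $Az=Ax$. The only non-elementary result we use is the following.

**Theorem 1** (Horn, 1954; Lyons, 2003). Let $\pi\in[0,1]^n$ have integer sum $L$. There is a real orthogonal projection $H$ of rank $L$ with diagonal $\pi$. For any such $H$, there is a random $L$-element set $T$ with $\Pr(i\in T)=\pi_i$ and $\Pr(i,j\in T)=\pi_i\pi_j-H_{ij}^2$ for $i\ne j$.

## 3 Subadditive Function Sets

Pinilla & Thiyagalingam call $\sum_i s(|z_i|)$ *admissible* if $s\ge0$, $s(0)=0$, $s'>0$ on $(0,\infty)$, and $s(w)/w^2$ is non-increasing. We place this growth condition on a scale.

**Definition 3.** Let $\mathcal S_\infty$ be the set of non-decreasing subadditive functions $s:[0,\infty)\to[0,\infty)$ that vanish exactly at $0$. For $1\le\alpha<\infty$, let $\mathcal S_\alpha$ consist of those $s\in\mathcal S_\infty$ for which $s(w)/w^\alpha$ is non-increasing. We call $s$ *regular* if it is Lipschitz on $[0,\infty)$ and continuously differentiable with $s'>0$ on $(0,\infty)$.

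Every admissible regularizer with the triangle inequality has $s\in\mathcal S_2$, and every regular $s\in\mathcal S_2$ gives such a regularizer. For regular $s$, the only critical point of $g$ is its global minimizer $0$, so $g$ is invex. Our guarantees hold for all of $\mathcal S_\alpha$, and our examples of failure are regular.

Throughout, we put

$$\lambda=2-\frac2\alpha\in[0,2],\qquad r_N=N\Big(1-\frac1N\Big)^{\lambda/2}\quad(N=2,3,\dots). \tag{2}$$

Thus $r_N$ equals $N$, $\sqrt{N(N-1)}$ and $N-1$ for $\alpha=1$, $2$ and $\infty$. The next theorem shows that $r_N$ is the least dilation of the argument needed to multiply the penalty by $N$ (see Appendix A for the proof).

**Theorem 2.** Let $\alpha\in[1,\infty]$.

i) Let $s\in\mathcal S_\alpha$ and $a,b>0$. If $\mu=s(a)/s(b)$ exceeds an integer $j\ge1$, then $(a/b)^2\ge j^\lambda\mu^{2-\lambda}$.

ii) For $\alpha<\infty$, the staircase
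$$\sigma(w)=\min\Big\{2\alpha w,\ \min_{j=1,2,\dots} j\max\big(1,(w/j)^\alpha\big)\Big\} \tag{3}$$
is a Lipschitz member of $\mathcal S_\alpha$, with $\sigma(1)=1$ and $\sigma(r_N)=N$ for all $N\ge2$.

iii) For every $N\ge2$ and $\rho>0$, there are a regular $s\in\mathcal S_\alpha$ and $a\in[r_N,r_N+\rho]$ with $s(a)>(N-\rho)s(1)$.

For $\alpha>1$ we have $r_N<N$. A staircase then charges as much for one entry of size $r_N$ as for $N$ entries of size one, although the latter have a larger $\ell_1$-norm. All our counterexamples exploit this.

## 4 Applications to Compressive Restoration

### 4.1 Unit-Norm Columns

For $\alpha\in\{2,\infty\}$, let $r=r_3$, and let $\bar\delta_\alpha$ be the root in $(0,1)$ of

$$4\big(r^2+1-(r^2+3)\delta\big)=\big(r-1+(3-r)\delta\big)^2. \tag{4}$$

Explicitly,

$$\bar\delta_2=\frac{\sqrt{420-24\sqrt6}-9-4\sqrt6}{15-6\sqrt6}\approx0.685094,\qquad \bar\delta_\infty=2\sqrt{61}-15\approx0.620499 .$$

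**Theorem 3.** Let $\alpha\in\{2,\infty\}$.

i) Let $k\ge1$, and let $A$ have unit-norm columns with $\delta_{2k+1}(A)<\bar\delta_\alpha$. Then, for every $s\in\mathcal S_\alpha$, the pair $(A,s)$ recovers with constant $6/(\bar\delta_\alpha-\delta_{2k+1}(A))$. The isometry hypothesis holds whenever $\delta_{2k}(A)<(1-\frac1{2k})\bar\delta_\alpha$.

ii) For every $\delta>\bar\delta_\alpha$, there is a regular $s\in\mathcal S_\alpha$ with the following property. For all large $k$, the pair $(A,s)$ fails for some $A$ with unit-norm columns and $\delta_{2k+1}(A)<\delta$.

Since $\frac{11}{12}\bar\delta_2>4/\sqrt{41}$, the constant of Pinilla & Thiyagalingam is valid, and can be raised, for every $k\ge6$. Since $\bar\delta_\infty<4/\sqrt{41}$, their growth condition cannot be omitted. The worst null vectors have $k$ entries near $r_3$ and about $3k$ entries near one. The proof is in Appendix C.

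### 4.2 Arbitrary Columns

For an integer $t\ge2$, put $\tau=t-1$ and

$$\delta^{(1)}=\frac{r_{2\tau}^2+\tau}{r_{2\tau}^2+3\tau},\qquad \delta^{(2)}=\sqrt{\frac{\tau}{\tau+(1+\frac1{2\tau})^\lambda}},\qquad \delta^\star=\delta^\star(\alpha,t)=\min\{\delta^{(1)},\delta^{(2)}\}. \tag{5}$$

**Theorem 4.** Let $\alpha\in[1,\infty]$, and let $t\ge2$ be an integer.

i) Let $k\ge1$ and $\delta_{tk}(A)<\delta^\star$. Then, for every $s\in\mathcal S_\alpha$, the pair $(A,s)$ recovers with constant $6/(\delta^\star-\delta_{tk}(A))$.

ii) If $\alpha<\infty$, then for every $k\ge1$ there is a matrix $A$ with $\delta_{tk}(A)=\delta^\star$ such that $(A,\sigma)$ ties.

iii) For every $\delta>\delta^\star$, there is a regular $s\in\mathcal S_\alpha$ with the following property. For all large $k$, the pair $(A,s)$ fails for some $A$ with $\delta_{tk}(A)<\delta$.

For subadditive admissible regularizers, equation (5) reduces to

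$$\delta^\star(2,t)=\frac{4t-5}{4t-3}.$$

At $t=2$ this is $3/5<4/\sqrt{41}$, so column normalization cannot be omitted either. At $\alpha=1$ we obtain the known value $\sqrt{(t-1)/t}$, and for every $\alpha>1$ the threshold is strictly smaller. The proof is in Appendix D.

### 4.3 Admissible Fidelity Losses

The error bound of Pinilla & Thiyagalingam depends on the noise vector itself, and their Section 6 proposes removing this dependence. The theorems above do so for the Euclidean error (see Appendix E).

**Corollary 1.** Let $(A,s)$ satisfy the hypotheses of Theorem 3(i) or Theorem 4(i), and let $C$ be the constant given there. Let $f(z)=\sum_i s_f(|z_i|)$ be admissible, and put $R_f(\epsilon)=\sup\{w:s_f(w)\le\epsilon\}$. If $x$ is $k$-sparse and $f(\eta)\le\epsilon$, then every global minimizer $x^\star$ of (1) satisfies

$$\|x^\star-x\|\le2C\,R_f(\epsilon).$$

## 5 Evaluation of the Thresholds

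Table 2 lists values of equation (5).

**Table 2:** The threshold $\delta^\star(\alpha,t)$ for arbitrary columns.

| | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|
| $\alpha=1$ | $0.7071$ | $0.8165$ | $0.8660$ |
| $\alpha=2$ | $3/5$ | $7/9$ | $11/13$ |
| $\alpha=\infty$ | $1/2$ | $11/15$ | $14/17$ |

Without normalization, failure below $4/\sqrt{41}$ already occurs in dimension $32$. Take $k=11$, $v=(\sqrt2\,\mathbf 1_{11},\mathbf 1_{21})$ and $A^TA=\frac{86}{53}(I-vv^T/43)$. The $22$ largest squared entries of $v$ sum to $33$, so $\delta_{22}(A)=33/53<4/\sqrt{41}$. The vectors $(-\sqrt2\,\mathbf 1_{11},0)$ and $(0,\mathbf 1_{21})$ have the same measurements. Under the staircase with $\alpha=2$, the sparse one costs $22$ and the other costs $21$. This strict inequality survives the smoothing in Appendix A.

## 6 Discussion, Limitations and Conclusions

We found the optimal restricted isometry constants for subadditive admissible regularizers, with and without column normalization. Integer effects decide the answers. At order $2k$, the worst case trades one large entry for three small ones when the columns are normalized, and for two when they are not. Subadditivity cannot simply be dropped: $s(w)=w^2$ is admissible, and it recovers all $1$-sparse signals only if $A$ is injective.

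There are three limitations. First, for unit-norm columns at order $2k$, we identify the optimal constant only in the limit $k\to\infty$. For $k\le5$ we do not decide whether $4/\sqrt{41}$ is valid. Second, the thresholds are worst cases over a family. Concave penalties lie in $\mathcal S_1$ and obey its better bounds. Third, we make no claim that (1) is invex or that any algorithm finds its global minimizer.

## References

T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1):122–132, 2014.

M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Transactions on Information Theory*, 55(5):2203–2214, 2009.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1):89–101, 1998.

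S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Applied and Computational Harmonic Analysis*, 22(3):335–355, 2007.

A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76:620–630, 1954.

J. Liu, J. Jin, and Y. Gu. Robustness of sparse recovery via $F$-minimization: A topological viewpoint. *IEEE Transactions on Information Theory*, 61(7), 2015. arXiv:1301.0093.

R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98:167–212, 2003.

S. Pinilla and J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. In *International Conference on Learning Representations*, 2024.

A. K. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37(2):516–555, 2023.

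A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *IEEE Symposium on Foundations of Computer Science*, 2001.

H. Tran and C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348, 2017.

Y. Traonmilin and R. Gribonval. Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all. *Applied and Computational Harmonic Analysis*, 45(1), 2018. arXiv:1510.00504.

R. Zhang and S. Li. Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. *Applied and Computational Harmonic Analysis*, 47(3):566–584, 2019.

R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

## A Proof of Theorem 2

*Part (i).* We have $s(a)>js(b)\ge s(jb)$, so $a>jb$. This proves the claim for $\alpha=\infty$. For finite $\alpha$,
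$$s(a)\le\Big(\frac a{jb}\Big)^\alpha s(jb)\le\Big(\frac ab\Big)^\alpha j^{1-\alpha}s(b),$$
which rearranges to the claim.

*Part (ii).* Let $\phi(w)=\max(1,w^\alpha)$ and $\sigma_0(w)=\min_j j\phi(w/j)$. Convexity of $\phi$ gives
$$(i+j)\,\phi\Big(\frac{w+w'}{i+j}\Big)\le i\phi(w/i)+j\phi(w'/j),$$
so $\sigma_0$ is subadditive. Each function in the minimum (3) is non-decreasing, and is non-increasing after division by $w^\alpha$. Both $\sigma_0$ and $\sigma$ inherit these properties.

Locally, $\sigma_0$ is a minimum of finitely many Lipschitz functions. It equals $1$ on $[0,1]$. For $w\ge1$ we have $\sigma_0(w)\le\lceil w\rceil\le2w$, so $\sigma_0'(w)\le\alpha\sigma_0(w)/w\le2\alpha$ almost everywhere. Hence $\sigma$ is $2\alpha$-Lipschitz and agrees with $\sigma_0$ on $[1,\infty)$.

If $\sigma(w)=2\alpha w$ or $\sigma(w')=2\alpha w'$, the Lipschitz bound gives $\sigma(w+w')\le\sigma(w)+\sigma(w')$. Otherwise this follows from the subadditivity of $\sigma_0$.

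Finally, $r_N^\alpha=N(N-1)^{\alpha-1}$. Thus $j\phi(r_N/j)\ge N$ for $j\le N-1$. The same is clear for $j\ge N$, with equality at $j=N$. So $\sigma(r_N)=N$.

*Part (iii).* For finite $\alpha$, take $a=r_N$ and
$$s(w)=hw+\frac1h\int_1^{1+h}\sigma(uw)\,du .$$
This is a regular member of $\mathcal S_\alpha$, and it tends to $\sigma$ pointwise as $h\downarrow0$. For $\alpha=\infty$, apply this with a finite exponent so large that its value of $r_N$ is at most $N-1+\rho$. □

## B Auxiliary Lemmata

Lemmas 1 and 2 are used for the guarantees, and Lemmas 3 and 4 for the counterexamples.

**Lemma 1.** Let $s\in\mathcal S_\infty$, and let $G:[0,\infty)\to[0,\infty)$ be convex with
$$G\big(s(a)/s(b)\big)\le(a/b)^2\qquad(a\ge0,\ b>0). \tag{6}$$
Let $x$ be supported in a set $S$ of size $k$, and let $v\neq0$ satisfy $g(x+v)\le g(x)$. Put $J=\{j\notin S:v_j\ne0\}$. Then there are numbers $\mu_j>0$ with
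$$\sum_{j\in J}\frac1{\mu_j}\le k,\qquad \sum_{j\in J}v_j^2\,\frac{G(\mu_j)}{\mu_j}\le\|v_S\|^2. \tag{7}$$

*Proof.* Let $\bar s=\frac1k\sum_{i\in S}s(|v_i|)$. Since $s(|x_i|)\le s(|x_i+v_i|)+s(|v_i|)$, the hypothesis gives $\sum_{j\in J}s(|v_j|)\le k\bar s$. In particular $\bar s>0$. The numbers $\mu_j=\bar s/s(|v_j|)$ satisfy the first inequality. By Jensen's inequality and (6), $v_j^2G(\mu_j)\le\|v_S\|^2/k$. Divide by $\mu_j$ and sum. □

**Lemma 2.** Let $v=u+u'$ and $\mathcal E,\Delta>0$. Suppose that
$$\|u'\|^2\le\|u\|^2\le\mathcal E,\qquad\|Au\|^2\le2\mathcal E,\qquad\|Au\|^2-\|Au'\|^2\ge\Delta\mathcal E .$$
Then $\|v\|\le6\|Av\|/\Delta$.

*Proof.* We have $\Delta\mathcal E\le2\langle Au,Av\rangle-\|Av\|^2\le2\sqrt{2\mathcal E}\,\|Av\|$. Hence $\|v\|\le2\sqrt{\mathcal E}\le4\sqrt2\,\|Av\|/\Delta$. □

**Lemma 3.** Let $0<\delta<1$, $a,b>0$ and $v,d,p,q\in\mathbb R^n$. Suppose that $|d_j|<\delta$ and $p_j-q_j=(1+d_j)v_j$ for all $j$, and that $a+b=\langle p+q,v\rangle$. Suppose also that
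$$\sum_{j\in T}\frac{p_j^2}{\delta+d_j}\le a,\qquad\sum_{j\in T}\frac{q_j^2}{\delta-d_j}\le b\qquad\text{whenever }|T|\le K. \tag{8}$$
Then there is a matrix $A$ with $Av=0$, $\delta_K(A)\le\delta$ and $-p_j^2/a\le\|Ae_j\|^2-1-d_j\le q_j^2/b$ for all $j$.

*Proof.* Put $D=I+\operatorname{diag}(d)$, $\beta=\langle p,v\rangle/a-1$, $z=q+\beta p$ and $\vartheta=b+\beta^2a$. Then $\langle q,v\rangle=b-\beta a$, so $\langle z,v\rangle=\vartheta$. The positive definite matrix $W=D+zz^T/\vartheta$ satisfies $Wv=(1+\beta)p$ and $v^TWv=(1+\beta)^2a$. The latter is positive because $v\ne0$. Therefore
$$M:=W-\frac{pp^T}a=W-\frac{Wvv^TW}{v^TWv}$$
is positive semidefinite and annihilates $v$. Choose $A$ with $A^TA=M$.

By Cauchy–Schwarz, $zz^T/\vartheta\preceq pp^T/a+qq^T/b$. Hence
$$D-pp^T/a\preceq M\preceq D+qq^T/b,$$
which gives the bound on the columns. For $K$-sparse $w$, Cauchy–Schwarz and (8) give $\langle p,w\rangle^2/a\le\sum_j(\delta+d_j)w_j^2$ and $\langle q,w\rangle^2/b\le\sum_j(\delta-d_j)w_j^2$. Thus $\delta_K(A)\le\delta$. □

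**Lemma 4.** Fix $\alpha$, integers $N,t\ge2$, and $\delta_0<1$. Suppose that, for every $k$, some matrix $A_k$ with $\delta_{tk}(A_k)\le\delta_0$ annihilates $v=(r_N\mathbf 1_k,\mathbf 1_{Nk})$. Let $\delta>\delta_0$. Then there is a regular $s\in\mathcal S_\alpha$ such that, for all large $k$, the pair $(A,s)$ fails for some $A$ with $\delta_{tk}(A)<\delta$. If the column norms of $A_k$ tend to $1$ uniformly, then $A$ can be taken with unit-norm columns.

*Proof.* Fix a small $\rho\in(0,1)$, and take $s$ and $a$ from Theorem 2(iii). Obtain $w$ from $v$ by replacing the first $k$ entries by $a$ and the last $\lceil\rho k\rceil$ entries by $0$. For large $k$, the vector $w-v$ is $2k$-sparse with $\|w-v\|^2\le3\rho k$. Hence $\|A_kw\|^2\le6\rho k$, while $\|w\|^2\ge k$.

The matrix $A=A_k(I-ww^T/\|w\|^2)$ annihilates $w$ and is within $\sqrt{6\rho}$ of $A_k$ in operator norm. So $\delta_{tk}(A)\le(\delta_0+\delta)/2$ if $\rho$ is small enough. For $x=(-a\mathbf 1_k,0)$,
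$$g(x+w)\le(N-\rho)k\,s(1)<k\,s(a)=g(x). \tag{9}$$

For the last claim, each column of $A$ is within $a\sqrt{6\rho/k}$ of the corresponding column of $A_k$. The diagonal matrix $D$ of column norms of $A$ thus satisfies $\|D-I\|\to0$. Replace $A$, $x$, $w$ by $AD^{-1}$, $Dx$, $Dw$. The isometry constant changes by $o(1)$, and (9) stays strict by continuity of $s$. □

A matrix with a non-zero null vector has the same Gram matrix as one with $n-1$ rows. All our examples can therefore be taken with $m<n$.

## C Proof of Theorem 3

### C.1 Fractional Supports

The next lemma extends the isometry inequality to fractional supports, at the cost of one unit in the order. It is the dual form of a statement about pairwise independent events. Related extremal problems are studied by Ramachandra & Natarajan (2023).

**Lemma 5.** Let $L\ge0$ be an integer. Let $P$ be a polynomial of degree at most two on $\mathbb R^n$ that is affine in each variable. If $P\ge0$ at all points of $\{0,1\}^n$ with at most $L+1$ ones, then $P\ge0$ on $\{\pi\in[0,1]^n:\sum_i\pi_i\le L\}$.

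*Proof.* We use induction on $n$, the case $n=0$ being trivial. If some minimizer of $P$ on this polytope has a coordinate equal to $0$ or $1$, freeze that coordinate and apply the induction hypothesis with $L$ or $L-1$.

Otherwise, let $\pi\in(0,1)^n$ be a minimizer. If $\sum_i\pi_i<L$, then $P$ is constant along the first coordinate through $\pi$, and lowering $\pi_1$ to $0$ gives a contradiction. So $\sum_i\pi_i=L$ and $1\le L<n$.

Write $\Sigma(d)=\sum_id_i$. By minimality, for some $\nu\in\mathbb R$,
$$P(\pi+d)=P(\pi)-\nu\Sigma(d)+B(d,d),$$
where the symmetric bilinear form $B$ is positive semidefinite on $\ker\Sigma$ and has $B(e_i,e_i)=0$. Choose vectors $z_i$ with $\langle z_i,z_j\rangle=B(e_i-\pi/L,\,e_j-\pi/L)$. Then $\sum_i\pi_iz_i=0$ and $\|z_i-z_j\|^2=-2B(e_i,e_j)$. Consequently
$$B(d,d)=\Big\|\sum_id_iz_i\Big\|^2-\Sigma(d)\sum_id_i\|z_i\|^2 .$$
Let $U$ be a set of size $L+1$, with indicator vector $\chi_U$. Taking $d=-\pi$ and $d=\chi_U-\pi$ gives
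$$P(0)+L\,P(\chi_U)=(L+1)P(\pi)+L\sum_{i\ne j\in U}\langle z_i,z_j\rangle .$$
The left side is non-negative. It remains to find $U$ for which the last sum is at most zero.

Take $H$ and $T$ from Theorem 1. Since $H_{ii}=\pi_i$,
$$\mathbb E\sum_{i\ne j\in T}\langle z_i,z_j\rangle=\Big\|\sum_i\pi_iz_i\Big\|^2-\sum_{i,j}H_{ij}^2\langle z_i,z_j\rangle\le0,$$
because $(H_{ij}^2)$ is positive semidefinite by the Schur product theorem. Let $Z=\sum_{i\in T}z_i$, so that $\mathbb EZ=0$. Choose $l$ uniformly outside $T$. Then
$$\mathbb E\langle z_l,Z\rangle=\frac{\mathbb E\langle\sum_iz_i-Z,\,Z\rangle}{n-L}=-\frac{\mathbb E\|Z\|^2}{n-L}\le0 .$$
Some outcome of $U=T\cup\{l\}$ therefore works. □

Let $A$ have unit-norm columns, so that $F=A^TA-I$ has zero diagonal. Put $\delta=\delta_{2k+1}(A)$. Let $u$ be supported on a set of indices carrying weights $\pi_j\in(0,1]$ with $\sum_j\pi_j\le2k$. Apply Lemma 5 to
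$$P(w)=\delta\sum_jw_j\frac{u_j^2}{\pi_j^2}\pm\sum_{i\ne j}F_{ij}w_iw_j\frac{u_iu_j}{\pi_i\pi_j}.$$
Evaluating at $w=\pi$ yields
$$\big|\|Au\|^2-\|u\|^2\big|\le\delta\sum_j\frac{u_j^2}{\pi_j}. \tag{10}$$

We also have
$$\delta_{2k+1}(A)\le\frac{2k}{2k-1}\,\delta_{2k}(A). \tag{11}$$
Indeed, let $z$ have $2k+1$ non-zero entries, and let $z^{(i)}$ be $z$ with the $i$-th of them set to zero. Then $\sum_i(z^{(i)})^TFz^{(i)}=(2k-1)z^TFz$ and $\sum_i\|z^{(i)}\|^2=2k\|z\|^2$.

### C.2 First Part of Theorem 3

Write $\bar\delta=\bar\delta_\alpha$ and $r=r_3$, and define
$$\xi=r(1-\bar\delta),\quad\omega=3\bar\delta-1,\quad\zeta=\frac{\xi+\omega}4,\quad\gamma=\frac\omega\zeta-2,\quad\Lambda=\frac{(1-\bar\delta)(1-\gamma+\bar\delta)}{2-\gamma}.$$
Equation (4) says that $r\xi-\omega=4\zeta^2$. Consider the convex function
$$G(\mu)=\frac{(\bar\delta\mu-1)_+\,(\bar\delta\mu+1+\gamma)}{(2+\gamma)\Lambda}.$$
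Since $2+\gamma=\omega/\zeta$ and $2-\gamma=\xi/\zeta$, we have $\Lambda G(3)=\omega+\omega\zeta$ and $\Lambda r^2=r\xi-\xi\zeta$. These are equal by (4), so $G(3)=r_3^2$ exactly. The other values we need are, to three decimals:

| $\alpha$ | $\zeta$ | $\gamma$ | $\Lambda$ | $G(2)$ | $r_2^2$ | $G(4)$ | $r_4^2$ |
|---|---|---|---|---|---|---|---|
| $2$ | 0.457 | 0.311 | 0.256 | 1.676 | 2 | 11.909 | 12 |
| $\infty$ | 0.405 | 0.127 | 0.303 | 0.887 | 1 | 8.310 | 9 |

In both cases $0<\gamma<1$ and $\bar\delta(1+\gamma)<1$.

*Verifying (6).* For $N\ge2$, the difference $r_N^2-G(N)$ is a quadratic polynomial in $N$. It is positive at $2$ and $4$ and zero at $3$. It is therefore convex, and non-negative at every integer $N\ge2$.

Let $\mu=s(a)/s(b)$. If $\mu\le1$, then $G(\mu)=0$. Otherwise $j<\mu\le j+1$ for an integer $j\ge1$. The lower bound $j^\lambda\mu^{2-\lambda}$ of Theorem 2(i) is affine in $\mu$, because $\lambda\in\{1,2\}$. Its values at the endpoints are $j^2\ge G(j)$ and $r_{j+1}^2\ge G(j+1)$. Convexity of $G$ gives (6).

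*Splitting the error.* Let $x$ be $k$-sparse, $g(\hat x)\le g(x)$ and $v=\hat x-x\ne0$. Take $S$, $J$ and $\mu_j$ from Lemma 1. Define
$$(\pi_j,\pi_j')=\begin{cases}(1,\ 1-\gamma),&j\in S,\\ \big(\min\{1,\tfrac1{\mu_j}\},\ \min\{1,\tfrac{1+\gamma}{\mu_j}\}\big),&j\in J.\end{cases}$$
By (7), both $\pi$ and $\pi'$ have sum at most $2k$. On $S\cup J$ put
$$\theta_j=\frac{\pi_j(\pi_j'+\bar\delta)}{\bar\delta(\pi_j+\pi'_j)},\qquad u_j=\theta_jv_j,\qquad u'_j=(1-\theta_j)v_j,$$
and let $u,u'$ vanish elsewhere. With $\mathcal E=\sum_j(u_j^2/\pi_j+u_j'^2/\pi_j')$, expansion gives
$$\|u\|^2-\|u'\|^2-\bar\delta\mathcal E=\frac1{\bar\delta}\sum_jv_j^2\,\frac{(\pi_j-\bar\delta)(\pi_j'+\bar\delta)}{\pi_j+\pi_j'} .$$

We evaluate the last fraction by cases.

- For $j\in S$, it equals $\Lambda$.
- For $j\in J$ with $\bar\delta\mu_j\le1$, it is non-negative.
- For the remaining $j$, we have $\mu_j>1+\gamma$. Neither weight is truncated, and it equals $-\Lambda G(\mu_j)/\mu_j$.

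By (7), it follows that $\|u\|^2-\|u'\|^2\ge\bar\delta\mathcal E$. Applying (10) to $u$ and $u'$ gives $\|Au\|^2-\|Au'\|^2\ge(\bar\delta-\delta)\mathcal E$ and $\|Au\|^2\le2\mathcal E$. Lemma 2 yields the stated constant. The claim about $\delta_{2k}$ follows from (11). □

### C.3 Second Part of Theorem 3

Apply Lemma 3 with $K=2k$, $\delta=\bar\delta$, $d=0$, $v=(r\mathbf 1_k,\mathbf 1_{3k})$ and
$$p=\big((r-\zeta)\mathbf 1_k,(1+\zeta)\mathbf 1_{3k}\big),\qquad q=(-\zeta\mathbf 1_k,\zeta\mathbf 1_{3k}),$$
$$a=\frac k{\bar\delta}\big((r-\zeta)^2+(1+\zeta)^2\big),\qquad b=\frac{2k\zeta^2}{\bar\delta}.$$
Condition (8) holds because $r\ge2$ and $0<\zeta<1/2$ imply $r-\zeta\ge1+\zeta$. Moreover,
$$\frac{\bar\delta}k\big(a+b-\langle p+q,v\rangle\big)=r\xi-\omega-2\zeta(\xi+\omega)+4\zeta^2=0 .$$
We obtain matrices $A_k$ with $A_kv=0$, $\delta_{2k}(A_k)\le\bar\delta$ and column norms $1+O(1/k)$. Apply Lemma 4 at a level strictly between $\bar\delta$ and the given $\delta$. Then (11) gives the bound at order $2k+1$ for large $k$. □

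## D Proof of Theorem 4

As in Cai & Zhang (2014), we average the isometry inequality over sparse vectors with a prescribed mean. We generate these vectors by pivotal rounding (Deville & Tillé, 1998; Srinivasan, 2001). We run it in two stages, so that two sparse vectors share their fluctuations.

**Lemma 6.** Let $0\le\pi'\le\pi\le1$ entrywise, and let $\sum_j\pi_j\le L$ for an integer $L$. There are a martingale $\pi=Z^0,Z^1,\dots,Z^{T_2}$ in the unit cube and a fixed time $T_1\le T_2$ with the following properties. All increments are $2$-sparse, and both $Z^{T_1}-\pi+\pi'$ and $Z^{T_2}$ are $L$-sparse.

*Proof.* Given the current state $Z$ and a floor vector $0\le b\le Z$, call $j$ free if $b_j<Z_j<1$. While two indices $i,j$ are free, move in direction $\pm(e_i-e_j)$ until one of them ceases to be free. Choose the sign at random so that the step has mean zero. After a fixed number of steps, padding with idle ones, at most one index is free.

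At that point, every entry with $Z_j>b_j$ equals $1$, except possibly one, which is positive. The sum of the entries is still at most $L$, so $Z-b$ is $L$-sparse. Run this procedure first with $b=\pi-\pi'$, and then with $b=0$. □

### D.1 First Part of Theorem 4

Put $c=2\delta^\star/(1+\delta^\star)$ and $\kappa=1/(1-c)$. Define
$$G(\mu)=\begin{cases}\kappa(c\mu-\tau)_+,&c\mu\le2\tau,\\ \kappa c^2\mu^2/(4\tau),&c\mu\ge2\tau.\end{cases}$$
This function is convex and vanishes on $[0,\tau]$, and $G(\mu)/\mu^2$ is non-decreasing.

*Verifying (6).* Suppose that $\mu=s(a)/s(b)\in(N-1,N]$ for an integer $N\ge2$. Theorem 2(i) gives $(a/b)^2/\mu^2\ge r_N^2/N^2$. It therefore suffices to show $G(N)\le r_N^2$ for integers $N>\tau$.

For $N\ge2\tau+1$, the inequality $\delta^\star\le\delta^{(2)}$ gives
$$\frac{G(N)}{N^2}\le\frac{\kappa c^2}{4\tau}=\frac{(\delta^\star)^2}{\tau(1-(\delta^\star)^2)}\le\Big(\frac{2\tau}{2\tau+1}\Big)^\lambda\le\frac{r_N^2}{N^2}.$$

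For $\tau<N\le2\tau$, we need $r_N^2+N\ge\kappa(N-\tau)$. The function $\varphi(z)=z^{1-\lambda}+z-1$ is positive and non-decreasing on $[1,\infty)$. Also $N(N-1)\ge2(2\tau-1)(N-\tau)$, since the difference is $(N-2\tau)(N-2\tau+1)$. Hence
$$\frac{r_N^2+N}{N-\tau}=\frac{N(N-1)}{N-\tau}\,\varphi\Big(\frac N{N-1}\Big)\ge2(2\tau-1)\,\varphi\Big(\frac{2\tau}{2\tau-1}\Big)=\frac{r_{2\tau}^2+2\tau}{\tau}.$$
The right side is $(1+\delta^{(1)})/(1-\delta^{(1)})\ge\kappa$. This proves (6).

*Splitting the error.* Let $x$ be $k$-sparse, $g(\hat x)\le g(x)$ and $v=\hat x-x\ne0$. Take $S$, $J$ and $\mu_j$ from Lemma 1. For $j\in S$, put $\pi_j=1$ and $\theta_j=1/c$. For $j\in J$, put
$$\pi_j=\min(c,\tau/\mu_j),\qquad\theta_j=\max(1/2,\pi_j/c)\in[1/2,1].$$
Let $u_j=\theta_jv_j$ on $S\cup J$ and $u_j=0$ elsewhere. Let $u'=v-u$ and $\mathcal E=\sum_ju_j^2/\pi_j$.

The quantity $2\theta_j-1-c\theta_j^2/\pi_j$ equals $1/(\kappa c)$ on $S$. On $J$ it equals $-G(\mu_j)/(\kappa c\mu_j)$, as one checks in the three ranges $c\mu_j\le\tau$, $\tau\le c\mu_j\le2\tau$ and $c\mu_j\ge2\tau$. Thus (7) gives
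$$\|u\|^2-\|u'\|^2\ge c\,\mathcal E. \tag{12}$$

*Using the isometry.* Apply Lemma 6 on $J$, with $L=\tau k$ and $\pi_j'=\pi_j(1-\theta_j)/\theta_j$. Let $\Phi(z)=\sum_{j\in J}z_j(u_j/\pi_j)e_j$, so that $\Phi(\pi)=u_J$ and $\Phi(\pi')=u'_J$. The random vectors
$$X=u+\Phi(Z^{T_2}-\pi),\qquad X'=u'+\Phi(Z^{T_1}-\pi)$$
are both $tk$-sparse. Since $0\le Z^{T_2}\le1$ has mean $\pi$, we have $\mathbb E\|X\|^2\le\mathcal E$. In particular, $\|Au\|^2\le\mathbb E\|AX\|^2\le2\mathcal E$.

Let $\delta=\delta_{tk}(A)$ and $Q(z)=(1+\delta)\|z\|^2-\|Az\|^2$. On $tk$-sparse vectors, $0\le Q(z)\le2\delta\|z\|^2$. Martingale increments are uncorrelated, so
$$\mathbb EQ(X)-\mathbb EQ(X')=Q(u)-Q(u')+\sum_{T_1<i\le T_2}\mathbb EQ\big(\Phi(Z^i-Z^{i-1})\big).$$
Both $\mathbb EQ(X')$ and the last sum are non-negative. Hence $Q(u)-Q(u')\le2\delta\mathcal E$. Together with (12), this gives
$$\|Au\|^2-\|Au'\|^2\ge\big((1+\delta)c-2\delta\big)\mathcal E=\frac{2(\delta^\star-\delta)}{1+\delta^\star}\,\mathcal E\ge(\delta^\star-\delta)\mathcal E .$$
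Lemma 2 completes the proof. □

### D.2 Second and Third Parts of Theorem 4

For every $k$, we construct two matrices annihilating $v=(r\mathbf 1_k,\mathbf 1_{Nk})$, where $r=r_N\ge1$.

*The case $N=2\tau$, $\delta=\delta^{(1)}$.* Following Davies & Gribonval (2009), take $A^TA=(1+\delta)(I-vv^T/\|v\|^2)$. A $tk$-sparse unit vector $z$ has $\langle v,z\rangle^2\le k(r^2+\tau)$, while $\|v\|^2=k(r^2+2\tau)$. So
$$1+\delta\ge\|Az\|^2\ge\frac{(1+\delta)\tau}{r^2+2\tau}=1-\delta .$$

*The case $N=2\tau+1$, $\delta=\delta^{(2)}$.* We use Lemma 3 with vectors that are constant on the two blocks of $v$, and index their values by $1$ and $2$. Put $\kappa=(1+\delta)/(1-\delta)$ and
$$w_1=\frac{r(1+\delta)}{2\delta},\qquad w_1'=-\frac{r(1-\delta)}{2\delta},\qquad w_2=\frac N{2\tau}.$$
Since $\delta^2=\tau/(\tau+N^2/r^2)$, we have
$$w_1+w_1'=r,\qquad -w_1w_1'=\tau w_2^2,\qquad w_1^2=\kappa\tau w_2^2,\qquad w_1'^2=\tau w_2^2/\kappa. \tag{13}$$

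Let $d_2=\tau/(\tau+1)$. From $1\le N^2/r^2\le(1+\frac1{2\tau})^2<2+\frac1\tau$ we get $\delta^2\le d_2<\delta$. Thus $h=\delta-d_2$ lies in $(0,\delta(1-\delta)]$, and $d_1=\delta-\kappa h$ lies in $[-\delta^2,\delta)$. Set
$$p_1=(\delta+d_1)w_1,\quad q_1=(\delta-d_1)w_1',\quad p_2=(\delta+d_2)w_2,\quad q_2=(\delta-d_2)w_2 .$$
Then $p_1-q_1=(1+d_1)r$ and $p_2-q_2=1+d_2$. Moreover, $\delta-d_1=\kappa(\delta-d_2)$ and
$$\kappa(\delta+d_1)-(\delta+d_2)=(\kappa-1)\big(2\delta-(\kappa+1)h\big)\ge0 .$$
By (13) and $\tau\ge1$, the summands in both sums of (8) are largest on the first block. So (8) holds for $K=tk$ with
$$a=k(p_1w_1+\tau p_2w_2)>0,\qquad b=k(q_1w_1'+\tau q_2w_2)>0 .$$
Finally, by (13),
$$a+b-\langle p+q,v\rangle=k\big(-2\delta w_1w_1'-2\delta\tau w_2^2\big)=0 .$$
Lemma 3 gives $A$ with $Av=0$ and $\delta_{tk}(A)\le\delta$.

*Conclusion.* Use the construction that attains the minimum in (5). For $\alpha<\infty$, the vectors $(-r_N\mathbf 1_k,0)$ and $(0,\mathbf 1_{Nk})$ have the same measurements, and both cost $Nk$ under $\sigma$. So $(A,\sigma)$ ties, and part (i) forces $\delta_{tk}(A)=\delta^\star$. This proves (ii). Part (iii) follows from Lemma 4. □

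## E Proof of Corollary 1

We adapt Lemma 4 of Pinilla & Thiyagalingam (2024), comparing each entry with the Euclidean norm instead of the maximum norm. For $z\ne0$, admissibility gives $s_f(|z_i|)\ge s_f(\|z\|)\,z_i^2/\|z\|^2$. Summing yields $f(z)\ge s_f(\|z\|)$.

Both $x$ and $x^\star$ are feasible for (1), so both residuals have norm at most $R_f(\epsilon)$. Hence $\|A(x^\star-x)\|\le2R_f(\epsilon)$. Since $g(x^\star)\le g(x)$, Definition 2 gives the result. □
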